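# Oligarchies and the Backward Stability of Average Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a small, possibly adversarial, set of added points can do to the average-linkage tree of an arbitrary data set. We prove that it can do essentially nothing that a small change in the distances could not. For every $\gamma>0$, the tree obtained after adding $b$ points agrees, outside an exceptional set, with the exact average-linkage tree of the original data under distances changed by at most $\gamma$. For fixed $\gamma$, the exceptional set has size quasi-polynomial in $b$, whatever the size of the data. No clusterability is assumed.

If merges within $\gamma$ of the best are allowed in place of a perturbation, the exceptional set has size $(1/\gamma)^{\Theta(1/\gamma)}\,b$ in the worst case. Finally, average linkage is the only rule in a natural family for which the damage to well-separated clusters is linear in $b$.

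## 1 Introduction

How much of a dendrogram can be dictated by a few added points? Ackerman, Ben-David, Loker and Sabato [1] call a small set with a large influence on a clustering an *oligarchy*. They show that $k$-means resists oligarchies on well-clusterable data, while single, complete and average linkage, stopped at $k$ clusters, do not.

Their oligarchies attack the stopping rule: $k-1$ distant points use up $k-1$ clusters, but the tree built on the original data is untouched. Whether the tree itself is vulnerable is a different question. There is reason to fear that it is, since one altered merge changes the candidates for the next, and the discrepancy may grow at every level.

Some vulnerability is unavoidable. When two merges are nearly tied, one point can decide between them. The same holds for $k$-means, and the analysis in [1] rests on the fact that choosing among near-optimal solutions is all that an oligarchy can do. For $k$-means this follows by comparing costs. Average linkage is greedy and offers no such comparison.

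We prove that the principle holds for average linkage nevertheless. On every data set, the effect of an oligarchy on the tree can be reproduced, up to a few points, by removing the oligarchy and slightly perturbing the remaining distances. In the language of numerical analysis, this is a mixed forward-backward stability theorem. It also links two notions of robustness: a cluster that survives small errors in the distances survives oligarchies. For single, complete and weighted linkage, one added point suffices to refute this implication.

Section 2 discusses earlier work, Section 3 gives definitions, and Section 4 states the results. Section 5 analyzes average linkage, and Section 6 treats the other rules.

## 2 Previous Work

The effect of added points on classical flat clustering methods was studied by Hennig [9] and in [1], whose bounded-diameter model we use.

Balcan, Blum and Vempala [3] judge a hierarchy by whether it contains the target clusters, and give conditions under which average linkage succeeds without noise. They, and later Balcan, Liang and Gupta [4], design new algorithms for clusterable data with noisy points. The example in [4] on which average linkage fails corrupts one distance at every point, so it is not an oligarchy. Our results concern unmodified average linkage on arbitrary data.

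Robustness to perturbed distances is a separate line of work; see Ackerman and Moore [2]. Carlsson and Mémoli [5] show that single linkage is stable under such perturbations and that average linkage is not. Martínez-Pérez [11] proves that average linkage is stable at ultrametric inputs. Tseng, Dhulipala and Shun [12] show that one edge update can change linearly many pointers in a linkage dendrogram. We know of no earlier result that reduces added points to perturbed distances for average linkage.

We borrow several ideas. Greedy runs with a tolerance are an additive version of approximate agglomerative clustering [7]. The promotion of two nearby faults to one fault of higher level in Section 5.1 follows Gács [8]. The selection of maximal dense nodes in Section 5.2 is the stopping-time argument of Calderón and Zygmund [6].

## 3 Notation and Definitions

Data sets are finite nonempty subsets of a space $(E,d)$, where $d$ is symmetric with values in $[0,1]$. The triangle inequality is not assumed. For nonempty sets $U,V$, let $d(U,V)$ be the average of $d$ over $U\times V$. Comparing the uniform distributions on $U$ and $U'$ in total variation gives

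$$|U\triangle U'|\le\varepsilon|U|\quad\Longrightarrow\quad |d(U,V)-d(U',V)|\le\varepsilon. \tag{1}$$

The *floor* of a partition is the least distance between two of its clusters, or $\infty$ if it has one cluster. Merging clusters never decreases the floor.

A *run* starts from singletons and repeatedly merges two clusters. The clusters that appear are the *nodes* of a *forest*, and the current clusters are its *roots*. A completed run gives a *tree*. It is an *average-linkage tree* if every merged pair attains the current floor. Ties may be broken arbitrarily.

**Definition 3.1 (Agreement).** Two forests *agree outside* $Z$ if the nonempty sets $W\setminus Z$, where $W$ ranges over the nodes, are the same for both.

Thus one exceptional set serves for all levels of the hierarchy.

**Definition 3.2 ($\gamma$-Perturbation).** A symmetric function $d'$ is a *$\gamma$-perturbation* of $d$ if $d\le d'\le d+\gamma$ on all pairs of distinct points.

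**Definition 3.3 ($\gamma$-Greedy).** A run is *$\gamma$-greedy* if the distance of every merged pair exceeds the current floor by at most $\gamma$.

Average linkage on a $\gamma$-perturbation of $d$ is $\gamma$-greedy for $d$.

We compare average linkage with the following update rules of Lance–Williams type [10].

**Definition 3.4 (Linkage Rule).** Let $w$ map the rationals in $(0,1)$ to $[0,1]$. The *rule* $w$ starts with $\ell=d$ on singletons and always merges a pair minimizing $\ell$. After merging $P$ and $Q$, it sets, for each other cluster $R$,

$$\ell(P\cup Q,R)=w(p)\,\ell(P,R)+(1-w(p))\,\ell(Q,R),\qquad p=\frac{|P|}{|P|+|Q|},$$

where $P,Q$ are named so that $\ell(P,R)\ge\ell(Q,R)$.

Single, complete and weighted (WPGMA) linkage are $w\equiv0$, $w\equiv1$ and $w\equiv\frac12$. Average linkage is $w(p)=p$.

## 4 Main Results

Our main theorem compares two data sets that differ in $b$ points. An oligarchy $O$ added to $Y$ is the case $X=Y\cup O$, $X'=Y$. Deletions and replacements are covered as well.

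**Theorem 4.1.** *For every $\gamma\in(0,1]$ there is a constant $C$ with the following property. Let $X,X'$ be data sets with $|X\triangle X'|=b\ge1$, and let $T$ be an average-linkage tree of $X$. Then there are a $\gamma$-perturbation $d'$ of $d$ on $X'$ and a set $Z$ with*

$$|Z|\le 2^{(\log_2 4b)^{C}}$$

*such that $(X',d')$ has a unique average-linkage tree, and this tree agrees with $T$ outside $Z$.*

The proof is in Section 5.1. For fixed $\gamma$, an oligarchy of constant size leaves a constant number of exceptions, and one of size $\operatorname{polylog}|X|$ leaves $|X|^{o(1)}$. If $d$ is a metric, adding a further $\gamma$ to all distances makes $d'$ a metric without changing its tree.

The constant $C$ that we obtain is large, and we do not know whether the dependence on $b$ can be made linear. It is linear if we ask only for a greedy run, as shown in Section 5.2.

**Theorem 4.2.** *In the setting of Theorem 4.1, some $\gamma$-greedy run on $(X',d)$ has a tree that agrees with $T$ outside a set of at most $K(\gamma)\,b$ points, where $K(\gamma)=(2/\gamma)^{O(1/\gamma)}$.*

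This bound is optimal up to the constant in the exponent. The following lower bound applies to both theorems.

**Theorem 4.3.** *For every $\gamma\in(0,1/24]$ and $b\ge1$ there are $Y$ and $O$, with $|O|=b$, such that the average-linkage tree of $Y\cup O$ and the tree of a $\gamma$-greedy run on $Y$ can agree outside $Z$ only if $|Z|\ge(1/\gamma)^{\Omega(1/\gamma)}\,b$.*

*Proof.* Let $N=\lfloor 1/(6\gamma)\rfloor-2$ and $L=\lfloor 1/(4\gamma)\rfloor$. Take disjoint groups $G_0,\dots,G_L$ with $|G_i|=bN^i$. Distances are $0$ within a group, $t_i=2\gamma(i+1)\le\frac12$ between $G_i$ and $G_{i+1}$, and $1$ otherwise. Let $O=G_0$ and let $Y$ be the rest.

A $\gamma$-greedy run on either data set first forms the groups. We claim that it then pairs consecutive groups, starting from the first one present. Suppose the groups before $G_i$ have been paired, and $i<L$. If $G_{i-2}\cup G_{i-1}$ is present, its distance from $G_i$ is

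$$t_{i-1}+\frac{1-t_{i-1}}{N+1}>t_{i-1}+3\gamma=t_i+\gamma.$$

Every other distance involving a paired cluster is at least $\frac34$. Two unpaired groups other than the pair $G_i,G_{i+1}$ are at distance at least $t_i+2\gamma$. So $G_i$ and $G_{i+1}$ merge next.

Hence one tree contains $G_{L-2}\cup G_{L-1}$ and the other contains $G_{L-1}\cup G_L$. Nodes of a tree are nested or disjoint, so $Z$ must contain one of these three groups. Thus $|Z|\ge bN^{L-2}$. □

Adding a margin to the strong stability condition of [3], say that a nonempty $A\subseteq Y$ has *margin* $\gamma$ if

$$d(P,A\setminus P)+\gamma<d(P,\{y\})\quad\text{for all }\emptyset\ne P\subsetneq A,\ y\in Y\setminus A.$$

A clustering is *$\alpha$-separable* [1] if all distances between clusters exceed $\alpha s$, where $s$ is the largest distance within a cluster. Its clusters then have margin $(\alpha-1)s$.

**Corollary 4.4.** *Let $T$ be an average-linkage tree of $Y\cup O$, with $|O|=b\ge1$, and let $A\subseteq Y$.*

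1. *If $A$ is a node of every average-linkage tree of every $\gamma$-perturbation on $Y$, then some node of $T$ differs from $A$ in at most $2^{(\log_2 4b)^C}$ points.*
2. *If $A$ has margin $\gamma$, then some node of $T$ differs from $A$ in at most $K(\gamma)\,b$ points.*

*Proof.* The first claim follows from Theorem 4.1. For the second, suppose a $\gamma$-greedy run on $Y$ never forms $A$. Its first merge across the boundary of $A$ joins some $P\subsetneq A$ to some $Q\subseteq Y\setminus A$. The floor at that moment is at most $d(P,A\setminus P)<d(P,Q)-\gamma$, a contradiction. Now apply Theorem 4.2. □

The second property characterizes average linkage among linkage rules.

**Theorem 4.5.** *For every linkage rule other than average linkage there is $c>0$ with the following property. For every $\alpha\ge2$ there are arbitrarily large $Y$, with an $\alpha$-separable clustering into two halves of margin $\frac14$, and sets $O$ with $|O|\le|Y|^{1-c}$, such that one half differs in at least $|Y|/4$ points from every node that the rule produces on $Y\cup O$.*

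## 5 A Method that Restrains Oligarchies

In both proofs we build a *shadow* run on $X'$ that imitates $T$.

### 5.1 Exact runs on perturbed distances

We choose $d'$ while building the shadow, allowing it to take negative values until the end. We first identify changes to $d'$ that respect the merges already made.

The *height* of an internal node is the $d'$-distance between its children. Given a number $c$, the *expiry* $e(W)$ of a node is the height of its parent, or $c$ if $W$ is a root. A forest is *valid at level $c$* if no node's height exceeds its expiry, and

$$d'(P,Q)\ge\min\{e(P),e(Q)\}\quad\text{for all disjoint nodes }P,Q.$$

In that case all expiries are at most $c$, and distinct roots are at distance at least $c$.

**Lemma 5.1.** *A tree is an average-linkage tree if and only if it is valid at some level. Moreover, let a forest be valid at level $c$.*

*(a) It remains valid if $d'$ is increased between different roots. If all distances between roots are at least $c'\ge c$, it is valid at level $c'$.*

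*(b) It remains valid if two roots at distance $c$ are merged.*

*(c) Let $W$ be a union of roots, and suppose further merges extend the forest on $W$ to a tree valid at level $c+\lambda$, where $\lambda\ge0$. Performing these merges and subtracting $\lambda$ from $d'$ on all pairs in $W$ leaves the whole forest valid at level $c$.*

*Proof.* In an average-linkage run heights never decrease. If $P,Q$ are disjoint and $P$ is merged no later than $Q$, then just before that merge $Q$ is a union of roots, so $d'(P,Q)\ge e(P)$. Conversely, perform the merges of a valid tree in order of height, children first. Before a merge of height $h$, all current clusters have expiry at least $h$, so the merged pair is closest.

Parts (a) and (b) follow from the definition and averaging. In (c), the tree on $W$ becomes valid at level $c$. It remains to consider $P\subseteq W$ and $Q$ outside $W$. If $P$ is an old node that was not a root, its expiry has not increased. Otherwise $P$ is a union of old roots, each at distance at least $e(Q)$ from $Q$. □

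Part (c) lets us assemble a cluster ahead of time, which is how we will stop a spreading discrepancy. Its cost accumulates over nested uses, so we must keep the nesting shallow.

**The state.** Fix $\varepsilon\le\gamma/11$ with $1/\varepsilon$ an integer. The tree $T$ is valid for $d$ at level $1$, and from now on $e(\cdot)$ denotes expiry in $T$. We maintain:

- a time $t$, and a partition of $X$ into nodes of $T$, called *members*, each with expiry at least $t$;
- a function $d'$ and a shadow forest on $X'$, valid at a level $c$, together with a target level $z\ge c$;
- an assignment of distinct shadow roots to some of the members;
- an exceptional set $Z$.

The root assigned to a member $P$ is its *deputy* $P'$. If there is none, put $P'=\emptyset$. A root that is not a deputy is *free*.

Initially $t=c=z=0$, $d'=d$, $Z=X\triangle X'$, all clusters are singletons, and each point of $X\cap X'$ is its own deputy. We keep three invariants.

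- **(I1)** The shadow agrees outside $Z$ with the forest of nodes of $T$ contained in members. The set $Z$ contains every free root and every $P\triangle P'$.
- **(I2)** $d'\le d+9\varepsilon$ on every pair of points.
- **(I3)** For distinct members $P,Q$ with deputies,
$$|P'||Q'|\,\big(d'(P',Q')-z\big)\le\sigma(P,Q):=|P||Q|\,\big(d(P,Q)-t\big).$$

Both sides of (I3) are additive under unions. Also $\sigma(P,Q)\ge0$ for all distinct members, by the validity of $T$.

**Phases.** Time runs from $0$ to $1$ in $1/\varepsilon$ phases of length $\varepsilon$. Consider the phase that starts at time $t_0$ with exceptional set $Z_0$, and put

$$B=\max\{|Z_0|,8/\varepsilon\},\qquad r=\lfloor4\log_2B\rfloor+1,\qquad \lambda=\varepsilon^2/r,\qquad \eta=\varepsilon\lambda/8,$$

$$D=B^8,\qquad M=1/\eta+1,\qquad N_i=D^{1+iM}\quad(i\ge0).$$

An *$i$-capsule* is a maximal node of $T$ with fewer than $N_i$ points. We call $i$ its *rank*, and regard capsules of different ranks as distinct. For each $i$, the $i$-capsules partition $X$. All terms defined below refer to the current phase only.

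To *abandon* a node $W$ that is a union of members, free their deputies, replace them by the single member $W$ with no deputy, and add $W$ to $Z$.

A capsule is *hit* when the imitation has failed inside it. When an $i$-capsule $F$ is hit, we proceed as follows.

- If the $(i+1)$-capsule containing $F$ contains another hit $i$-capsule, then that $(i+1)$-capsule is hit in turn.
- Otherwise, for $0\le q<M$, let $A_q$ be the largest node that contains $F$ and has fewer than $N_iD^q$ points. The expiries $e(A_q)$ are nondecreasing and lie in $[0,1]$, so $e(A_{q+1})-e(A_q)\le\eta$ for some $q\le M-2$. Put $A=A_q$, $H=A_{q+1}$ and $S=N_iD^{q+1}$. Abandon $A$, and schedule the *repair* $(A,H,S)$, of rank $i$, for time $e(A)$.

A scheduled repair is cancelled if $A$ ceases to be a member or the phase ends. Note that

$$|A|<S/D,\qquad |H|<S,\qquad N_iD\le S\le N_{i+1}/D, \tag{2}$$

and that every node strictly containing $H$ has at least $S$ points.

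The phase opens as follows. As long as some member $P$ that has not been abandoned has $|P|<N_0$ and $P'\ne P$, hit its $0$-capsule. This happens at most $2B$ times, since each point of $Z_0$ lies in at most two sets $P\triangle P'$.

We then alternate between SETTLE and the first of REPAIR, FOLLOW and ADVANCE that applies. The phase ends when none of the three applies.

**SETTLE.** Let $\mu$ be the floor of the shadow's roots under the original distance $d$. Set $c=\min\{z,\mu+9\varepsilon\}$; by (I2), this does not decrease $c$. Whenever two roots have $d'$-distance below $c$, increase $d'$ between them, respecting (I2), until their distance is $c$. If $c=z$, stop. Otherwise a pair attaining $\mu$ now has $d'$-distance exactly $c$. Merge it and repeat.

We call such a merge *forced*. Lemma 5.2 shows that one of the two roots is a free root $\Phi$ with $|\Phi|<B^2$. There are three cases for the other root.

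- It is free. Then the union is free.
- It is a deputy $P'$ with $|P|\ge N_0$. Then the union becomes the deputy of $P$, the points of $\Phi$ are called *passengers*, and $z$ increases by $4B^{-6}$.
- It is a deputy $P'$ with $|P|<N_0$. Then the union is free, and the $0$-capsule containing $P$ is hit.

**REPAIR** applies if a repair $(A,H,S)$ is scheduled for time $t$, and removes it from the schedule. If $|H|\le\varepsilon S/2$, abandon $H$. Otherwise, tentatively run average linkage under $d'$ on the deputies of the members in $H$ until its floor is at least $c+\lambda$. Let $W$ be the largest resulting cluster. Form only $W$, using Lemma 5.1(c), and free the unused deputies. Make $H$ a member with deputy $W$, and add $H$ to $Z$. We say that $H$ is *rebuilt*.

**FOLLOW** applies if two members $U,V$ are siblings in $T$ with expiry $t$. Replace them by $U\cup V$, with deputy $U'\cup V'$. If both have deputies, then $\sigma(U,V)=0$, so (I3) and validity give $d'(U',V')=z=c$, and Lemma 5.1(b) permits the merge.

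**ADVANCE** applies if $t<t_0+\varepsilon$. Increase $t$ to the least expiry of a member or to $t_0+\varepsilon$, whichever is smaller. Increase $z$ by $1+3\varepsilon$ times as much.

If some member other than $X$ has expiry $t$, then a deepest such member has a member as its sibling, and FOLLOW applies. Hence ADVANCE makes progress and the phase terminates.

The next four lemmas are proved together, by induction on the operations performed.

**Lemma 5.2.** *Every forced merge involves a free root with fewer than $B^2$ points. A phase has at most $B^3$ forced merges, and $z\le t+4\varepsilon$ throughout.*

*Proof.* Call a point *stray* if it was in a free root when the phase began, before the opening hits. There are at most $B$ stray points.

Suppose that in each of two current roots at most an $\varepsilon$ fraction of the points are stray. Without those points, each is a union of deputies from the start of the phase. Those deputies satisfied $|P\triangle P'|\le\varepsilon|P|$ by Lemma 5.4, and their members were at distance at least $t_0$ from each other. Four applications of (1) show that the two roots have $d$-distance at least $t_0-4\varepsilon$.

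A forced pair has $d$-distance less than $z-9\varepsilon\le t_0-4\varepsilon$. So one of its roots, $\Phi$, has more than an $\varepsilon$ fraction of stray points, and $|\Phi|<B/\varepsilon\le B^2$. A deputy containing a stray point contains a passenger, so it has at least $N_0/2>B^2$ points. Hence $\Phi$ is free.

Each forced merge enlarges the root of some stray point from a size below $B^2$, so there are at most $B^3$ of them. Together they add at most $4B^{-3}\le\varepsilon^2$ to $z$. Summing over phases gives $z\le(1+3\varepsilon)t+\varepsilon\le t+4\varepsilon$. □

It follows that there are at most $B^5$ passengers, and that at most $2B+B^3\le B^4$ capsules of rank $0$ are hit. Each such hit leads to one scheduled repair. A hit $i$-capsule contains at least $2^i$ hit $0$-capsules, so all hits have rank less than $r$.

Call a node a *site* of rank $i$ if it was abandoned or rebuilt when a repair of rank $i$ was scheduled or carried out. Then $Z$ is the union of $Z_0$ and the sites, and every site lies within a member. By (2), for each $i$,

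$$|Z_0|+\#\{\text{passengers}\}+\#\{\text{points in sites of rank}<i\}\le B+B^5+B^4N_i/D\le N_i/B^2. \tag{3}$$

We will also use the following observation.

(★) *Let $U$ be a node that is a union of members, has not been abandoned, and has fewer than $N_{i+1}$ points. Then no hit capsule of rank above $i$ meets $U$, and at most one of rank $i$ does.*

Indeed, a capsule of rank above $i$ that meets $U$ contains $U$. If it were hit, it would lie in an abandoned node, which lies in a member, and all these sets would equal $U$. Two hit $i$-capsules meeting $U$ would have caused such a hit.

**Lemma 5.3.** *When $H$ is rebuilt with deputy $W$, we have $|H\setminus W|\le\varepsilon|H|/2$.*

*Proof.* Let the repair $(A,H,S)$ have rank $i$, and let $\Sigma$ be the union of the deputies of the members in $H$. Since $|H|>\varepsilon S/2>|A|$, the node $H$ strictly contains the member $A$, and (★) applies. By (I1), every point of $H\setminus\Sigma$ lies in $A$, in $Z_0$, or in a site of rank below $i$. By (2) and (3),

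$$|H\setminus\Sigma|\le 2S/D\le\varepsilon|H|/4.$$

In particular $|\Sigma|\ge|H|/2$.

The merges of $T$ that assemble $H$ from its members have height at most $e(H)\le t+\eta$. Hence the sum of $\sigma(P,Q)$ over ordered pairs of distinct members in $H$ is at most $\eta|H|^2$. Since $c=z$, (I3) gives

$$\sum|P'||Q'|\,\big(d'(P',Q')-c\big)\le\eta|H|^2,$$

where the sum is over ordered pairs of distinct deputies in $\Sigma$. Every term is nonnegative.

The tentative clusters end at distance at least $c+\lambda$ from each other. So at most $\eta|H|^2/\lambda=\varepsilon|H|^2/8$ ordered pairs of points lie in different ones. As $W$ is the largest, there are at least $|\Sigma|\,|\Sigma\setminus W|$ such pairs. Therefore $|\Sigma\setminus W|\le\varepsilon|H|/4$. □

**Lemma 5.4.** *After the opening of the phase, every member $P$ that has not been abandoned satisfies $|P\triangle P'|\le\varepsilon|P|$. Abandoned members have no deputy.*

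*Proof.* An abandoned member could regain a deputy only in a repair with $H=A$, and (2) shows that such an $H$ is not rebuilt. Now let $P$ be a member that has not been abandoned.

If $|P|<N_0$, its $0$-capsule has not been hit, by the argument for (★). So $P$ was assembled by FOLLOW from members equal to their deputies, with no forced merge, and $P'=P$.

Suppose $N_i\le|P|<N_{i+1}$. Points of $P'\setminus P$ are passengers or lie in $Z_0$. Points of $P\setminus P'$ lie in $Z_0$ or in sites within $P$. By (★), these sites have rank at most $i$, and those of rank $i$ belong to a single repair $(A,H,S)$. By (3), the points of $P\triangle P'$ outside this $H$ number at most $N_i/B^2\le\varepsilon|P|/2$. If there is no such repair, we are done.

Otherwise, the repair has been carried out. To see this, note that $P\ne A$, that REPAIR takes precedence over FOLLOW, and that cancellation would require another site of rank at least $i$ within $P$. If $H$ was abandoned, then $P$ strictly contains $H$, so $|H|\le\varepsilon S/2\le\varepsilon|P|/2$. If $H$ was rebuilt, its deputy is contained in $P'$, since no later site contains $H$. Lemma 5.3 then gives $|H\setminus P'|\le\varepsilon|P|/2$. □

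**Lemma 5.5.** *All operations preserve validity and (I1)–(I3).*

*Proof.* Validity follows from Lemma 5.1; in REPAIR, the tentative forest is valid at level $c+\lambda$ by parts (a) and (b). Invariant (I2) holds by construction. For (I1), FOLLOW acts identically on the two forests outside $Z$, a forced merge involves a root contained in $Z$, and abandoning or rebuilding affects only sets contained in the enlarged $Z$.

It remains to check (I3).

- Raising a distance to $c\le z$ makes the left side nonpositive.
- In FOLLOW and REPAIR, the new deputy is the union of the deputies of some of the members being united. The inequality is preserved by additivity and $\sigma\ge0$.
- When $\Phi$ joins $P'$, the left side changes by at most $|Q'|\,(2|\Phi|-4B^{-6}|P'|)\le0$. Here we used $d'\le2$, $|\Phi|<B^2$ and $|P'|\ge B^8/2$.
- When $t$ advances by $\tau$, the right side falls by $\tau|P||Q|$. By Lemma 5.4, the left side falls by at least $(1+3\varepsilon)(1-\varepsilon)^2\tau|P||Q|\ge\tau|P||Q|$. □

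*Proof of Theorem 4.1.* After the last phase, $X$ is the only member, so all shadow roots but at most one lie in $Z$. Complete the shadow by the raising and merging steps of SETTLE with $z=\infty$, stopping when one root remains. The result is a valid tree that agrees with $T$ outside $Z$, and $d'\le d+9\varepsilon$.

We next bound $d'$ from below. A distance decreases, by $\lambda$, only when both its points lie in the deputy of a newly rebuilt node. Such a deputy has more than $B^2$ points, so if it is ever freed it cannot rejoin a deputy during the phase. Consequently, if two rebuilds in one phase lower the same distance, the later node contains the earlier one. By (★), the later repair has strictly larger rank. A distance therefore falls by at most $r\lambda=\varepsilon^2$ per phase, and $d'\ge d-\varepsilon$.

Order the shadow's merges as an average-linkage run. Add $\varepsilon+j\varepsilon/|X'|$ to $d'(x,y)$, where the $j$th merge is the one that unites $x$ and $y$. At every step the intended pair is now the unique closest pair, and $d\le d'\le d+11\varepsilon$.

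Finally, a phase ends with $|Z|\le B+B^4N_r$, so that $\log_2|Z|=O(\varepsilon^{-3}\log_2^3B)$. Iterating this $1/\varepsilon$ times from $|Z|=b$ gives the stated bound. □

### 5.2 Greedy runs

A greedy run may use its tolerance again at every merge, so the depth of nesting no longer matters. We first show how to imitate, at a linear loss, any number of merges of nearly equal height.

**Lemma 5.6.** *Consider a partition into blocks with floor at least $t$, followed by merges at distance at most $t+\eta$. Declare some blocks lost, with $m$ points in all. Then there is a set $L$ of at most $4m$ points, containing the lost blocks, and a sequence of merges among the other blocks, each at distance at most $t+64\eta$, such that the two resulting forests agree outside $L$.*

*Proof.* Regard the blocks as leaves. Give a pair of points in distinct blocks $P,Q$ the *excess* $d(P,Q)-t\ge0$, and give pairs within a block excess $0$. The mean excess across each given merge is at most $\eta$. Hence so is the mean excess over $W\times W$, for every node $W$.

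Let $\mathcal H$ consist of the maximal nodes in which more than a quarter of the points are lost, and let $L$ be their union. Then $|L|\le4m$. We form a *remnant* $R(H)\subseteq H$ for each $H\in\mathcal H$.

If more than half of $H$ is lost, let $R(H)=\emptyset$. Otherwise let $\Sigma$ be the union of its remaining blocks. The mean excess over $\Sigma\times\Sigma$ is at most $4\eta$. Starting from these blocks, merge clusters at distance at most $t+8\eta$ for as long as possible. At the end, fewer than half of the pairs in $\Sigma\times\Sigma$ lie in different clusters. So some cluster has at least $|\Sigma|/2\ge|H|/4$ points. Let it be $R(H)$.

For a node $W$ not contained in a member of $\mathcal H$, let $R(W)=W$ if $W$ is a block, and $R(W)=R(U)\cup R(V)$ if $W$ has children $U,V$. At most a quarter of $W$ is lost, so the members of $\mathcal H$ with empty remnant cover at most half of $W$. Hence $|R(W)|\ge|W|/8$.

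Imitate each merge of such a $W$ by merging $R(U)$ and $R(V)$, if both are nonempty. Excesses are nonnegative, so the mean excess across this merge is at most $64\eta$. Agreement follows from $R(W)\setminus L=W\setminus L$. □

*Proof of Theorem 4.2.* Let $\eta=\gamma/70$ and $t_j=j\eta$. Let $\mathcal P_j$ be the first partition with floor at least $t_j$ in the run producing $T$. We build a $\gamma$-greedy shadow in stages. After stage $j$, its floor is at least $t_j-4\eta$, and it agrees outside a set $Z_j$ with the run up to $\mathcal P_j$. We start from singletons, with $Z_0=X\triangle X'$.

Whenever two forests agree outside a set $Z$, their roots not contained in $Z$ come in pairs $P,P'$ with $P\setminus Z=P'\setminus Z$. Call both roots *sound* if

$$|P\cap Z|+|P'\cap Z|\le\eta\,|P\setminus Z|.$$

All other roots of the two forests are *unsound*, and together they cover at most $3|Z|/\eta$ points. By (1), replacing sound roots by their partners changes the distance between two unions of them by at most $2\eta$.

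*Imitation.* Apply Lemma 5.6 to the merges from $\mathcal P_j$ to $\mathcal P_{j+1}$, with the unsound roots lost. Perform the resulting merges on the partners in the shadow. Each has distance at most $t_j+66\eta$, while the floor is at least $t_j-4\eta$. So they are $\gamma$-greedy. The forests now agree outside $Z'=Z_j\cup L$, and $|Z'|\le13|Z_j|/\eta$.

*Restoring the floor.* Define soundness afresh for the current roots and $Z'$. Continue the shadow by exact average linkage until its floor is at least $t_{j+1}-4\eta$. Call a cluster present during this step *spoiled* if more than an $\eta$ fraction of its points come from unsound roots.

Unions of sound shadow roots are at distance at least $t_{j+1}-2\eta$. By (1), two unspoiled clusters are then at distance at least $t_{j+1}-4\eta$. So every merge in this step involves a spoiled cluster, and the forests agree outside the union $Z_{j+1}$ of $Z'$ and the spoiled clusters. The maximal spoiled clusters are disjoint, so

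$$|Z_{j+1}|\le|Z'|+3|Z'|/\eta^2\le52\,|Z_j|/\eta^3.$$

After $\lfloor1/\eta\rfloor+5$ stages both floors exceed $1$, so both runs are complete. We may take $K(\gamma)=(52/\eta^3)^{1/\eta+5}$. □

## 6 Methods that Admit Oligarchies

In this section $Y$ consists of disjoint sets $A_1,A_2,G$ with $|A_1|=|A_2|=|G|/2$, and $A=A_1\cup A_2$. Suppose that, restricted to $Y$, a run forms these three sets and then joins $G$ to $A_1$ or to $A_2$. Then every node differs from $A$ in at least $|Y|/4$ points. We say that the run *misses* $A$.

### 6.1 Single, complete and weighted linkage

**Proposition 6.1.** *For each of these three rules there are arbitrarily large metric data sets $Y\cup\{o\}$ such that $A$ is a node for every $\gamma$-perturbation on $Y$ with $\gamma<0.1$, while the run on $Y\cup\{o\}$ misses $A$.*

*Proof.* Let distances be $0$ within each of the three sets, $0.4$ between $A_1$ and $A_2$, and $0.5$ between $A$ and $G$. Under every rule, $\ell(P,Q)$ lies between the least and greatest distance in $P\times Q$. So under any such perturbation, $A$ is formed before any part of it joins a part of $G$.

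For single linkage, put $o$ at distances $0.3,\,0.5,\,0.3$ from $A_1,A_2,G$. It then joins $A_1$ to $G$ at height $0.3$. For the other two rules use $0.3,\,0.7,\,0.5$. After $o$ joins $A_1$, we have $\ell(A_1\cup\{o\},A_2)\ge0.55$, so $G$ is merged next. □

### 6.2 General linkage rules

*Proof of Theorem 4.5.* Choose a rational $p$, with denominator $a$, such that $w:=w(p)\ne p$. Fix $\theta$ strictly between $p$ and $w$, and let $s=1/(4\alpha)$.

Take a set $W$ of $a^L$ points, and split it recursively, $L$ times, in proportions $p$ and $1-p$. Call a point *high* if it falls in the part of proportion $p$ at least $\theta L$ times, and *low* otherwise. Let $O$ be the high points if $w>p$, and the low points if $w<p$. Put $A_1=W\setminus O$. By Hoeffding's inequality, $|O|\le\tau|W|$, where

$$\tau=\exp\!\big(-2L\min\{(\theta-p)^2,(\theta-w)^2\}\big).$$

Let distances be $0$ within $A_2$, within $G$, and within each final part of $W$. For other pairs in $W$, let the distance lie in $(0,s/2)$ and be a strictly decreasing function of the depth of the split that separates them. All remaining distances will be at least $s/2$. The rule therefore forms $A_2$ and $G$, and then assembles $W$ by undoing the splits.

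Let $R$ be $A_2$ or $G$. Suppose high points are at distance $x$ from $R$ and low points at distance $y\le x$. Consider a part of $W$ with $j$ splits below it, reached by $i$ choices of proportion $p$. Its $\ell$-distance to $R$ is

$$y+(x-y)\Pr[\,i+\mathrm{Bin}(j,w)\ge\theta L\,].$$

This follows by induction on $j$: the child of proportion $p$ has a value at least that of its sibling, so it receives weight $w$. By Hoeffding's inequality again, $\ell(W,R)$ is within $\tau$ of $d(O,R)$.

Set the distances between $A_1$ and $A_2$ to $s$, and those between $A$ and $G$ to $\frac12$. Then $\{A,G\}$ is $\alpha$-separable, and both clusters have margin $\frac14$. Take $L$ large.

- If $w>p$, put $O$ at distance $1$ from $A_2$ and $\frac12$ from $G$. Then $\ell(W,A_2)\ge1-\tau>\frac12=\ell(W,G)$.
- If $w<p$, put $O$ at distance $s$ from $A_2$ and $s/2$ from $G$. Then $\ell(W,G)\le s/2+\tau<s=\ell(W,A_2)$.

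In both cases the next merge involves $G$, so the run misses $A$. Since $|Y|=\Theta(a^L)$ and $\tau$ decays exponentially in $L$, we have $|O|\le|Y|^{1-c}$ for some $c>0$ depending only on the rule. □
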